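# Necessary and sufficient conditions for posterior convergence of Gibbs-type priors at non-discrete distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the posterior of a Gibbs-type prior converges if the data come from a distribution $P_0$ that has a diffuse component and differs from the prior guess. The prior may have any index $\sigma<1$, provided its number of atoms is not bounded. Convergence is equivalent to an explicit tail or moment condition on the mixing measure, and the limit is found from a scalar equation. If the condition fails, the posterior almost surely has no limit. For $\sigma<0$, consistency at such a diffuse $P_0$ holds if and only if the prior tail $\bar\pi$ of the number of species satisfies $\{\bar\pi(cx)/\bar\pi(x)\}^{1/x}\to0$ for every $c>1$. For diffuse data we also characterize when the weight of the prior guess is $O(n^{-\beta})$, for $0<\beta\le\min(1,1-\sigma)$. For every $\sigma\in(0,1)$, some Gibbs-type priors turn out to be consistent at all diffuse and all discrete distributions.

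*Key words and phrases:* Bayesian consistency, Gibbs-type priors, Missing mass, Species sampling, Tauberian theorem.

## 1 Introduction

Let $\mathbb X$ be a Polish space, and let $\mathbf P_{\mathbb X}$ be the space of its probability measures with the weak topology. Consider the model in which $\tilde p\sim Q$ is almost surely discrete and, given $\tilde p$, the observations are i.i.d. from $\tilde p$. Suppose $X_1,\dots,X_n$ contain $k$ distinct values $X_j^*$, with multiplicities $n_j$. The prior $Q$ is of *Gibbs type* (Gnedin and Pitman, 2005) if
$$
\mathrm P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=\frac{V_{n+1,k+1}}{V_{n,k}}P^*+\frac{V_{n+1,k}}{V_{n,k}}\sum_{j=1}^k(n_j-\sigma)\delta_{X_j^*}. \tag{1}
$$
Here $\sigma<1$, the prior guess $P^*$ is diffuse, $V_{1,1}=1$, and $V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}$. We assume throughout that all $V_{n,k}$ are positive, which means that the number of atoms of $\tilde p$ has no fixed bound. The posterior $Q_n$ is always the version determined by continuing the sample according to (1). We write
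$$
\alpha_{n,k}=V_{n+1,k+1}/V_{n,k}
$$
for the probability of a new value, and $\kappa_n$ for the number of distinct values among the first $n$ observations.

Now let the data be i.i.d. from a fixed $P_0$. The posterior is *consistent* at $P_0$ if $Q_n\to\delta_{P_0}$ weakly, almost surely. De Blasi, Lijoi and Prünster (2013) proved two theorems on this problem. The first concerns $P_0$ that is discrete or diffuse. It assumes that
$$
\alpha_{n,\kappa_n}\ \text{converges almost surely to a constant }\alpha, \tag{H}
$$
and concludes that the posterior concentrates at $\alpha P^*+(1-\alpha)P_0$. The second concerns $\sigma<0$, where $Q$ is specified by a law $\pi$ for the number of species. It gives consistency at discrete $P_0$ if $\pi$ is eventually nonincreasing, and at diffuse $P_0$ if
$$
\pi(x+1)/\pi(x)=O(1/x). \tag{T2}
$$
These theorems leave open which priors satisfy (H), what happens without it, and what the exact condition for consistency is.

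For $\sigma>0$, the limit is known for the Pitman–Yor process and some related priors, which are inconsistent at diffuse $P_0\ne P^*$. See James (2008), Jang, Lee and Lee (2010), Franssen and van der Vaart (2022), and the review by De Blasi et al. (2015). Jang, Lee and Lee (2010) also give, under regularity assumptions, consistency criteria for species sampling priors in terms of predictive probabilities. For $\sigma=0$, Freedman and Diaconis (1983) treat Dirichlet mixtures with bounded total mass. The closest recent work is Linero (2026), who considers $\sigma=0$ and continuous $P_0$. He finds the limit under three sufficient conditions on the prior of the total mass, describing light, exponential and heavy tails.

We give a complete answer for every $\sigma<1$ and every non-discrete $P_0\neq P^*$, with no regularity assumption on the mixing measure. Theorem 1 replaces (H) by a condition on the prior that is necessary and sufficient for the posterior to converge, and computes the limit. Its converse part is Tauberian: mere convergence of the posterior forces the tail of the mixing measure to be regular. Theorem 2 gives the exact condition for consistency. Theorem 3 characterizes polynomial rates for diffuse data. It shows that (T2) forces the prior guess to be forgotten at rate $1/n$, which is much more than consistency requires.

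Section 2 introduces the tail conditions and two preliminary results. The theorems are in Section 3, examples in Section 4 and final comments in Section 5. The Appendix proves the preliminary results.

## 2 Gibbs-type priors and their mixing measures

Write $m=n-\sigma k$. By Gnedin and Pitman (2005, Theorem 12),
$$
V_{n,k}=\int V^z_{n,k}\,\gamma(\mathrm dz),
$$
where $\gamma$ is the law of a positive random variable $Z$ and the extreme weights $V^z_{n,k}$ are as follows.

If $\sigma=-s<0$, then $Z=sN$, where $N\sim\pi$ is the number of species, and $z$ ranges over $s\mathbb N$. If $\sigma=0$, then $Z$ is the total mass of a Dirichlet process. In both cases
$$
V^z_{n,k}=\prod_{i=1}^{k-1}(z+i\sigma)\Big/\prod_{i=1}^{n-1}(z+i). \tag{2}
$$
If $0<\sigma<1$, the extreme priors are normalized $\sigma$-stable measures conditioned on their total mass $T=t$ (Pitman, 2003). We index them by $z=(\sigma t^{-\sigma})^{1/(1-\sigma)}$. With $f$ the stable density having Laplace transform $e^{-u^\sigma}$,
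$$
V^z_{n,k}=\frac{z^{(1-\sigma)k}}{\Gamma(m)}\int_0^1(1-r)^{m-1}\frac{f(tr)}{f(t)}\,\mathrm dr. \tag{3}
$$
The extreme point $\tilde p=P^*$ is excluded by discreteness. For $\sigma\ge0$ we also omit the one at which $\tilde p$ has a single atom, since it leaves the posterior as soon as $\kappa_n\ge2$.

Put $\bar\gamma(z)=\mathrm P(Z\ge z)$ and $\bar\pi(x)=\mathrm P(N\ge x)$. With $x^{\underline j}=x(x-1)\cdots(x-j+1)$, let
$$
M_j=\begin{cases}\mathrm E[N^{\underline j}],&\sigma<0,\\ \mathrm E[Z^j],&\sigma\ge0,\end{cases}
\qquad \rho_j=\frac{M_{j+1}}{M_j},
$$
where $\rho_j=\infty$ if $M_{j+1}=\infty$.

**Definition.** The measure $\gamma$ has *rate* $\tau\in[0,\infty)$ if
$$
\lim_{z\to\infty}z^{-1}\log\gamma([z,cz])=-\tau\quad\text{for every }c>1. \tag{R}
$$
It has *rate* $\infty$ if, in the case $\sigma<0$,
$$
\lim_{x\to\infty,\ x\in\mathbb N}\{\bar\pi(cx)/\bar\pi(x)\}^{1/x}=0\quad\text{for every }c>1, \tag{L1}
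$$
or, in the case $\sigma\ge0$,
$$
\rho_j=o(j). \tag{L2}
$$
It is *heavy* if $z^{-1}\log\bar\gamma(z)\to0$.

For $0<\tau<\infty$, condition (R) is equivalent to $z^{-1}\log\bar\gamma(z)\to-\tau$. One direction follows by summing over dyadic intervals and the other by subtracting tails. Rate $0$ implies that $\gamma$ is heavy, but the converse fails.

Every $P_0$ can be written as $(1-\lambda)P_d+\lambda P_c$, with $P_d$ discrete and $P_c$ diffuse. Set
$$
\bar P_0=\frac{(1-\lambda)P_d+(1-\sigma)\lambda P_c}{1-\sigma\lambda}.
$$
For $\lambda\in(0,1]$ define
$$
G_\lambda(r)=\int_r^1(\lambda-u)\,\omega(u)\,\mathrm du,\qquad
\omega(u)=\begin{cases}\dfrac1{u(u-\sigma\lambda)},&\sigma\le0,\\[2mm] \dfrac{u^{-(2-\sigma)/(1-\sigma)}}{1-\sigma\lambda},&\sigma\ge0.\end{cases}
$$
This function decreases strictly on $[0,\lambda]$ from $G_\lambda(0)=\infty$, is negative on $[\lambda,1)$, and vanishes at $1$. Hence, for each $\tau\in[0,\infty]$, the equation
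$$
G_\lambda(\alpha)=\tau \tag{4}
$$
has exactly one root $\alpha(\lambda,\tau)$ in $[0,\lambda]$. On $(0,1)$, the function $G_\lambda-\tau$ is positive to the left of this root and negative to its right. The root is zero exactly when $\tau=\infty$.

Our analysis goes through the missing mass $R=1-\tilde p(\{X_1^*,\dots,X_k^*\})$, which also underlies the posterior descriptions of Pitman (1996) and James (2023). By (1), its posterior law $\mu_{n,k}$ has mean $\alpha_{n,k}$ and satisfies
$$
\int(1-r)^j\mu_{n,k}(\mathrm dr)=(m)_j\,V_{n+j,k}/V_{n,k}, \tag{5}
$$
where $(m)_j$ is the rising factorial. A superscript $z$ will refer to the extreme prior indexed by $z$.

A *path* is a sequence $(\kappa_n)$ with $\kappa_1=1$ and increments in $\{0,1\}$. It is a *$\lambda$-path* if $\kappa_n/n\to\lambda$, with $\kappa_n\equiv n$ when $\lambda=1$. Along a path we write $\alpha_n=\alpha_{n,\kappa_n}$ and $\mu_n=\mu_{n,\kappa_n}$, and we put
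$$
L_n(z)=n^{n-\kappa_n}V^z_{n,\kappa_n},\qquad W_n=\int L_n\,\mathrm d\gamma,\qquad \gamma_n(\mathrm dz)=\frac{L_n(z)\gamma(\mathrm dz)}{W_n}.
$$
Thus $\gamma_n$ is the posterior of $Z$, and (5) gives $\mu_n=\int\mu_n^z\,\gamma_n(\mathrm dz)$.

**Proposition 1.** *Along any path, $\alpha_n\to\alpha$ if and only if $\mu_n\to\delta_\alpha$. If the data are i.i.d. from $P_0\ne P^*$, then the following hold almost surely. The sequence $(\kappa_n)$ is a $\lambda$-path. The posterior $Q_n$ converges weakly if and only if $\alpha_n$ converges. If $\alpha_n\to\alpha$, the limit of $Q_n$ is the point mass at $\alpha P^*+(1-\alpha)\bar P_0$.*

The second result describes the likelihood on the scale $z\asymp n$, including both endpoints.

**Proposition 2.** *Fix a $\lambda$-path with $\lambda>0$, and let $y_0=\max(-\sigma\lambda,0)$. There are an increasing homeomorphism $\varphi:[y_0,\infty]\to[0,1]$ and a continuous function $\ell:[y_0,\infty]\to[-\infty,\infty)$ with these properties.*

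(a) *On $(y_0,\infty)$, $\ell$ is finite and $\ell'=G_\lambda\circ\varphi$. If $\sigma<0$, then $\ell(y_0)$ is finite. Moreover $\ell(\infty)=0$ if $\lambda=1$, and $\ell(\infty)=-\infty$ if $\lambda<1$.*

(b) *If $L_n(z_n)>0$ and $z_n/n\to y\in[0,\infty]$ along a subsequence, then $y\ge y_0$ and, along that subsequence,*
$$
n^{-1}\log L_n(z_n)\to\ell(y),\qquad \mu_n^{z_n}\to\delta_{\varphi(y)}.
$$

## 3 Posterior convergence and consistency

We can now say exactly when the posterior has a limit.

**Theorem 1.** *Let $Q$ be a Gibbs-type prior as in Section 2, with any $\sigma<1$. Let the data be i.i.d. from $P_0\ne P^*$, whose diffuse component has mass $\lambda\in(0,1]$.*

(i) *Suppose that $\gamma$ has a rate $\tau\in[0,\infty]$, or that $\lambda=1$ and $\gamma$ is heavy, in which case put $\tau=0$. Then, almost surely, $\alpha_n\to\alpha=\alpha(\lambda,\tau)$ and $Q_n$ converges weakly to the point mass at*
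$$
\alpha P^*+(1-\alpha)\frac{(1-\lambda)P_d+(1-\sigma)\lambda P_c}{1-\sigma\lambda}. \tag{6}
$$

(ii) *In every other case, almost surely, $\alpha_n$ does not converge and $Q_n$ has no weak limit.*

Thus (H) is necessary as well as sufficient, and it can be checked on the prior. The theorem also shows that the limits are rigid. Convergence at a single $P_0$ with $0<\lambda<1$ determines $\tau$, and hence the limit at every $P_0$ covered by the theorem.

Step 1 of the proof is a Laplace argument for $Z/n$, of the kind used by Linero (2026) for $\sigma=0$ and $\lambda=1$. The converse runs Bayes' formula backwards: the limit of $\alpha_n$ determines the exponential order of $W_n$, and this determines the prior mass of the region where $\gamma_n$ concentrates.

*Proof of Theorem 1.* By Proposition 1, it suffices to study $\alpha_n$ along a fixed $\lambda$-path. We first record three facts.

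Set $\ell=-\infty$ on $[0,y_0)$. For closed $F\subset[0,\infty]$ and closed $F'\subset(y_0,\infty]$, Proposition 2(b) and compactness give
$$
\limsup_n\frac1n\log\sup_{z/n\in F}L_n(z)\le\max_F\ell,\qquad
\liminf_n\frac1n\log\inf_{z/n\in F'}L_n(z)\ge\min_{F'}\ell. \tag{7}
$$

Next, suppose that the law of $Z/n$ under $\gamma_n$ converges along a subsequence to a law $\Lambda$ on $[0,\infty]$. Skorokhod's representation and Proposition 2(b) show that $\Lambda$ is carried by $[y_0,\infty]$ and that $\mu_n\to\Lambda\circ\varphi^{-1}$ along that subsequence. By compactness, injectivity of $\varphi$ and Proposition 1,
$$
\alpha_n\to\varphi(y)\iff Z/n\to y\ \text{ in }\gamma_n\text{-probability}. \tag{8}
$$

Finally, the recursion for $V_{n,k}$ gives
$$
\frac{W_{n+1}}{W_n}=\Big(1+\frac1n\Big)^{n-\kappa_n}\times
\begin{cases}\alpha_n,&\kappa_{n+1}=\kappa_n+1,\\[1mm] \dfrac{(n+1)(1-\alpha_n)}{n-\sigma\kappa_n},&\kappa_{n+1}=\kappa_n.\end{cases} \tag{9}
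$$
The two kinds of steps have asymptotic frequencies $\lambda$ and $1-\lambda$.

*Step 1: sufficiency when $\tau<\infty$.* Let $\Phi(y)=\ell(y)-\tau y$, with $0\cdot\infty=0$. This function is upper semicontinuous on $[0,\infty]$ and continuous on $[y_0,\infty]$. Since $\Phi'=G_\lambda\circ\varphi-\tau$, its unique maximizer is $y^*=\varphi^{-1}(\alpha(\lambda,\tau))$.

Under the hypotheses of (i), $\bar\gamma(nu)=e^{-\tau un+o(n)}$ for each $u\geq0$. Cover a closed set $F$ by finitely many small intervals, and apply this estimate and (7) on each. We obtain
$$
\limsup_n n^{-1}\log\int_{z/n\in F}L_n\,\mathrm d\gamma\le\max_F\Phi. \tag{10}
$$
For a lower bound, fix $y\in(y_0,\infty)$. Under (R), integrating over $[ny,cny]$ and letting $c\downarrow1$ gives $\liminf n^{-1}\log W_n\ge\Phi(y)$. If $\lambda=1$ and $\gamma$ is heavy, then $\ell$ is increasing, and integrating over $[ny,\infty)$ gives the same bound. Therefore $\liminf n^{-1}\log W_n\ge\Phi(y^*)$.

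By (10), $\gamma_n(Z/n\in F)\to0$ for every closed $F$ not containing $y^*$. Now (8) yields $\alpha_n\to\alpha(\lambda,\tau)$.

*Step 2: a limit in $(0,1)$ forces a finite rate.* Suppose $\alpha_n\to\alpha\in(0,1)$, and let $y=\varphi^{-1}(\alpha)\in(y_0,\infty)$. By (9), $n^{-1}\log W_n$ has a finite limit. By (8), we can choose $\epsilon_n\to0$ with $n\epsilon_n\ge y$ such that
$$
I_n=[n(y-\epsilon_n),\,n(y+\epsilon_n)]\quad\text{satisfies}\quad\gamma_n(I_n)\to1.
$$
Proposition 2(b) gives $L_n=e^{n\ell(y)+o(n)}$ uniformly on $I_n$. Hence
$$
W_n\gamma_n(I_n)=\gamma(I_n)\,e^{n\ell(y)+o(n)}.
$$
It follows that $\gamma(I_n)=e^{-\tau yn+o(n)}$ for some $\tau\in[0,\infty)$.

Fix $c>1$. Every large $v$ belongs to $I_{\lceil v/y\rceil}$, so
$$
\gamma([z,cz])\le\sum_{z/y\le n\le cz/y+1}\gamma(I_n)\le e^{-\tau z+o(z)}.
$$
For $1<u<c$ and large $z$, the interval $[z,cz]$ contains $I_{\lceil uz/y\rceil}$, so its mass is at least $e^{-\tau uz+o(z)}$. Letting $u\downarrow1$ proves (R).

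*Step 3: the limit is $0$ if and only if the rate is $\infty$.* For $\sigma\ge0$, this follows from (8) and Lemma 1 of the Appendix, applied with $a=1$ and arbitrarily small $\delta$.

Let $\sigma=-s<0$. By (8), $\alpha_n\to0$ means that $N/\kappa_n\to1$ in $\gamma_n$-probability. By Proposition 2, there is $C$ such that, for large $n$, we have $L_n\le e^{Cn}$ everywhere and $L_n(sx)\ge e^{-Cn}$ for $\kappa_n\le x\le2\kappa_n$. If (L1) holds and $1<c\le2$, then
$$
\gamma_n(N\ge c\kappa_n)\le e^{2Cn}\frac{\bar\pi(c\kappa_n)}{\bar\pi(\kappa_n)-\bar\pi(c\kappa_n)}\to0.
$$
As $\gamma_n(N\ge\kappa_n)=1$, this gives $\alpha_n\to0$.

Conversely, suppose $\alpha_n\to0$, and put $\Delta_k=\pi([k,2k))$. Since $\gamma_n(\kappa_n\le N<2\kappa_n)\to1$, we have $W_n=\Delta_{\kappa_n}e^{O(n)}$. The ratios in (9) are bounded above, and those of the first kind tend to zero. Consequently,
$$
n^{-1}\log(W_{n'}/W_n)\to-\infty\quad\text{whenever }n'/n\to c>1.
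$$
The path visits every positive integer. It follows that $(\Delta_{k'}/\Delta_k)^{1/k}\to0$ whenever $k'/k\to c>1$. In particular $\Delta_{2k}\le\Delta_k/2$ for large $k$, whence $\Delta_k\le\bar\pi(k)\le2\Delta_k$. This proves (L1).

*Step 4: the limit $1$ requires $\lambda=1$ and a heavy $\gamma$.* Suppose $\alpha_n\to1$, so that $Z/n\to\infty$ in $\gamma_n$-probability.

If $\lambda=1$, then $L_n\le1$, and $W_n^{1/n}\to1$ by (9). The inequality $\bar\gamma(n)\ge W_n\gamma_n(Z\ge n)$ shows that $\gamma$ is heavy.

If $\lambda<1$, fix $u>y_0$. Since $\ell(\infty)=-\infty$, there is $v>2u$ with $\max_{[v,\infty]}\ell<\min_{[u,2u]}\ell-1$. For large $n$ we have $\gamma_n([un,2un])\le\gamma_n([vn,\infty))$. By (7), this implies $\gamma([un,2un])\le e^{-n}\bar\gamma(vn)$ for large $n$, and so
$$
\bar\gamma(un)\le(1+e^{-n})\,\bar\gamma(2un).
$$
Iterate along $n,2n,4n,\dots$. The product of the factors is finite and $\bar\gamma$ vanishes at infinity, so $\bar\gamma(un)=0$. Then $Z$ is bounded, a contradiction.

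Steps 1 and 3 prove (i). Steps 2–4 show that convergence of $\alpha_n$ along any $\lambda$-path implies the hypothesis of (i), which proves (ii). □

Consistency is now a matter of deciding when (6) equals $P_0$.

**Theorem 2.** *Let $Q$ be as in Theorem 1, and let $P_0=(1-\lambda)P_d+\lambda P_c\ne P^*$.*

(i) *If $\lambda=1$, the posterior is consistent if and only if $\gamma$ has rate $\infty$. For $\sigma<0$ this is condition* (L1).

(ii) *If $0<\lambda<1$ and $P_c\ne P^*$, it is consistent if and only if $\sigma=0$ and $\gamma$ has rate $\infty$.*

(iii) *If $0<\lambda<1$ and $P_c=P^*$, it is consistent if and only if $\sigma\ge0$ and $\gamma$ has rate $(1-\sigma)/\sigma$, read as $\infty$ when $\sigma=0$.*

(iv) *If $\lambda=0$, it is consistent whenever $\gamma$ has a rate in $[0,\infty]$.*

Condition (L1) does not involve the value of $\sigma<0$, and it allows $\pi$ to vanish at infinitely many integers. By (i) and (iv), consistency at one diffuse $P_0\ne P^*$ implies consistency at every diffuse and every discrete distribution. (The case $P_0=P^*$ is always consistent; see A.1.) When $\sigma\ne0$, such a prior is nevertheless inconsistent at every proper mixture of the two kinds.

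*Proof of Theorem 2.* In (i)–(iii), Theorem 1 shows that consistency requires the hypothesis of Theorem 1(i), and is then equivalent to (6) being equal to $P_0$.

Suppose $P_c\ne P^*$. Equality of the diffuse parts forces $\alpha=0$, that is, $\tau=\infty$. The remaining requirement $\bar P_0=P_0$ is equivalent to $\sigma(1-\lambda)=0$. This proves (i) and (ii).

In (iii), the two measures agree exactly when their discrete parts do, which means $\alpha=\sigma\lambda$. This is impossible for $\sigma<0$, and it means $\tau=\infty$ for $\sigma=0$. For $\sigma>0$, formula (A6) gives $G_\lambda(\sigma\lambda)=(1-\sigma)/\sigma$.

For (iv), Proposition 1 reduces the claim to $\alpha_n\to0$. By (5),
$$
\mu_{n,k}(\mathrm dr)\propto(1-r)^{n-k}\mu_{k,k}(\mathrm dr).
$$
So for fixed $k$, the mean $\alpha_{n,k}$ decreases to the minimum of the support of $\mu_{k,k}$. This minimum is $0$ by the formulas for $\mu^z_{k,k}$ in A.2. This settles the case of finite support.

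Otherwise $\kappa_n\to\infty$ and $\kappa_n/n\to0$. Fix $\epsilon\in(0,1)$. Steps 1 and 3 above, applied to the $\epsilon$-path $k_j=\lceil\epsilon j\rceil$, give $\lim_j\alpha_{j,k_j}\le\epsilon$. For $j=\lfloor\kappa_n/\epsilon\rfloor$ we have $k_j=\kappa_n$, and $j\le n$ eventually. Thus $\alpha_{n,\kappa_n}\le\alpha_{j,k_j}$, and $\limsup\alpha_n\le\epsilon$. □

For diffuse data, the weight of the prior guess in the posterior mean is the deterministic number $\alpha_{n,n}$. Its order is governed by the ratios $\rho_j$. Write $Pg=\int g\,\mathrm dP$.

**Theorem 3.** *Let $Q$ be as in Theorem 1, let $0\le a<1$, and put $\beta=(1-a)\min(1,1-\sigma)$. Then*
$$
\alpha_{n,n}=O(n^{-\beta})\iff\rho_j=O(j^a).
$$
*If $\sigma\ge0$, then always $\liminf n^{1-\sigma}\alpha_{n,n}>0$. For diffuse $P_0$ and bounded measurable $g$,*
$$
\mathrm E_{P_0}\int|pg-P_0g|\,Q_n(\mathrm dp)=\alpha_{n,n}\,|P^*g-P_0g|+O(n^{-1/2}). \tag{11}
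$$

Suppose $P^*g\ne P_0g$. For $\sigma\le0$, the risk (11) is $O(n^{-1/2})$ exactly when $\rho_j=O(\sqrt j)$. For $0<\sigma\le1/2$, the condition is $\rho_j=O(j^{(1-2\sigma)/(2-2\sigma)})$. For $\sigma>1/2$, no Gibbs-type prior attains this rate.

*Proof of Theorem 3.* Take $\kappa_n\equiv n$, so that $\tilde P_n$ in A.1 is the empirical measure. By (A1), the difference between $\tilde pg-P_0g$ and $R(P^*g-P_0g)$ has expected absolute value $O(n^{-1/2})$. This gives (11).

Let $\sigma\ge0$. By (A4), $\alpha_n$ is bounded above and below by positive multiples of
$$
\int\min(z/n,1)^{1-\sigma}\gamma_n(\mathrm dz).
$$
If $\rho_j=O(j^a)$, Lemma 1(a) therefore gives $\alpha_n=O(n^{-\beta})$. Conversely, if $\alpha_n=O(n^{-\beta})$, Markov's inequality gives $\gamma_n(Z\le\delta n^a)\ge1/2$ for some $\delta$ and all large $n$, and Lemma 1(b) applies.

For the lower bound, choose $z_0$ with $\gamma([z_0,2z_0])>0$. By (A5),
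$$
\gamma_n(Z\le\epsilon)\le e^{2Cn}(\epsilon/z_0)^{(1-\sigma)(n-1)}\big/\gamma([z_0,2z_0])\to0
$$
for small enough $\epsilon>0$. Hence $\liminf n^{1-\sigma}\alpha_n>0$.

Now let $\sigma=-s<0$. By (2),
$$
\gamma_n(N=x)\propto\frac{x^{\underline n}\,\pi(x)}{(sx)_n},\qquad \alpha_n^{sx}=\frac{s(x-n)}{sx+n},\qquad x\ge n.
$$
Suppose $\rho_n<\infty$. Since $1/(sx)_n$ decreases in $x$, the $\gamma_n$-mean of $N-n$ is at most its mean under the weights $x^{\underline n}\pi(x)$, which is $\rho_n$. Thus $\alpha_n\le\rho_n/n$, and sufficiency follows.

Suppose conversely that $\alpha_n=O(n^{a-1})$. By Markov's inequality, there is $D\ge3$ with $\gamma_n(N\le n+Dn^a)\ge1/2$ for large $n$. For a large integer $x$, put $d=\lceil Dx^a\rceil$ and $n=x-2d$. Then $\gamma_n(N=x)\le\gamma_n(N\le n+d)$. Also $(sx)_n/(sv)_n\le(x/n)^n\le e^{2d}$ for $v\ge n$. Therefore
$$
x^{\underline n}\pi(x)\le e^{2d}\sum_{v=n}^{n+d}v^{\underline n}\pi(v).
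$$
For $j\le n\le v\le n+d$ we have $v^{\underline n}=v^{\underline j}(v-j)^{\underline{n-j}}$, and
$$
\frac{(v-j)^{\underline{n-j}}}{(x-j)^{\underline{n-j}}}\le\prod_{i=1}^d\frac{d+i}{n-j+d+i}\le\Big(\frac{2d}{x-j}\Big)^d.
$$
Writing $q=x-j$, we conclude that, whenever $q\ge2d$,
$$
x^{\underline j}\pi(x)\le\Big(\frac{2e^2d}{q}\Big)^d\sum_{v<x}v^{\underline j}\pi(v). \tag{12}
$$
Since $d\le2D(j^a+q^a)$ and $a<1$, there is $K$ such that $q\ge Kj^a$ implies $2e^2d/q\le1/2$. As $d\ge3$, the factor in (12) is then at most $(2e^2d/q)^3\,2^{3-d}\le Cq^{-3}$.

For large $j$, convergence of $\prod_q(1+Cq^{-3})$ now shows that $M_j<\infty$. Moreover,
$$
M_{j+1}=\sum_x(x-j)\,x^{\underline j}\pi(x)\le M_j\Big(Kj^a+C\sum_{q\ge1}q^{-2}\Big).
$$
Hence $\rho_j=O(j^a)$. □

## 4 Illustrations

**4.1. Negative index with a limiting ratio.** Let $\sigma=-s$, and suppose $\pi(x+1)/\pi(x)\to\eta\in[0,1]$. If $\eta=0$, then $\bar\pi(x+1)/\bar\pi(x)\to0$, so (L1) holds however slowly the ratio decays. For example, $\pi(x)\propto(x!)^{-\epsilon}$ with $0<\epsilon<1$ violates (T2), yet is consistent at every diffuse $P_0$.

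If $\eta>0$, the rate is $-s^{-1}\log\eta$. By (A2), equation (4) becomes
$$
\alpha\Big(\frac{1+s\lambda}{\alpha+s\lambda}\Big)^{1+s}=\eta.
$$
For $s=\lambda=1$, the root is $(2-\eta-2\sqrt{1-\eta})/\eta$. De Blasi, Lijoi and Prünster (2013) obtained this value for geometric $\pi$ from hypergeometric asymptotics. For $s=\eta=1$ the root is $\lambda^2$, in agreement with the explicit prediction rule of Gnedin (2010).

Suppose next that $\pi(x+1)/\pi(x)\le Cx^{-\beta}$ eventually, with $0<\beta\le1$. Shifting the summation index gives $M_{j+1}\le Cj^{-\beta}\{M_{j+1}+(j+1)M_j\}$ for large $j$. Thus $\rho_j=O(j^{1-\beta})$ and $\alpha_{n,n}=O(n^{-\beta})$. Condition (T2) is the case $\beta=1$, whereas $\beta=1/2$ already gives root-$n$ risk in (11).

**4.2. A very light tail with no posterior limit.** Let $\sigma<0$, and set
$$
\pi(x)\propto e^{-(i!)^2}\quad\text{for }(i-1)!<x\le i!,\ i\ge2,\qquad\pi(1)=\pi(2).
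$$
This law is positive and nonincreasing, and $\pi(x)=O(e^{-x^2})$. So it has no finite rate and is not heavy. Along $x=(i-1)!+1$ we have $\bar\pi(2x)/\bar\pi(x)\to1$, so (L1) also fails. By Theorem 1, the posterior almost surely has no limit at any non-discrete $P_0\ne P^*$, although the tail is lighter than every Poisson tail.

**4.3. Positive index.** Let $0<\sigma<1$ and $b=\sigma/(1-\sigma)$. Suppose $T$ has density $h(t)f(t)$, where $\log h(t)=o(t^{-b})$ as $t\downarrow0$. This covers the Pitman–Yor and normalized generalized gamma processes. By the asymptotics of $f$ recalled in A.2, $Z$ has density $e^{-z/b+o(z)}$. Hence $\tau=1/b$ and $\alpha=\sigma\lambda$. The limit is $P_0+\sigma\lambda(P^*-P_c)$, as is known for the Pitman–Yor process (see Franssen and van der Vaart, 2022).

Now condition any such prior on the event that the $\sigma$-diversity $T^{-\sigma}$ is at most a fixed constant. Under the new prior, the number of distinct values still grows like $n^\sigma$ (Pitman, 2003). But $Z$ is bounded, so $\rho_j=O(1)$. The posterior is therefore consistent at every diffuse and every discrete distribution, and $\alpha_{n,n}\asymp n^{-(1-\sigma)}$. The inconsistency of the Pitman–Yor process at diffuse distributions thus comes from the tail of its diversity, and is not forced by the power law.

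## 5 Concluding remarks

Non-discrete data produce distinct values at a linear rate, and a Gibbs-type prior explains this through the far tail of $Z$. That tail decides whether the posterior converges and how much weight remains on $P^*$. A light and regular tail removes this weight for every $\sigma$. For mixed data a second error remains: the discount in (1) replaces $P_0$ by $\bar P_0$, whatever the mixing measure.

Our conditions are necessary and sufficient when $P_0\neq P^*$ has a diffuse component. For purely discrete $P_0$, Theorem 2(iv) is only a sufficient condition, which complements the monotonicity condition of De Blasi, Lijoi and Prünster (2013).

## Appendix

**A.1 Proof of Proposition 1.** As in James (2008) and De Blasi, Lijoi and Prünster (2013), we compute second moments from two steps of the prediction rule. Let $S=\{X_1^*,\dots,X_k^*\}$ and $\tilde P_n=m^{-1}\sum_j(n_j-\sigma)\delta_{X_j^*}$. For measurable $g:\mathbb X\to[0,1]$, put
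$$
h=(g-\tilde P_ng)\mathbb 1_S+(g-P^*g)\mathbb 1_{S^c}.
$$
Then $P^*h=\tilde P_nh=0$. By (1), the conditional mean of $h(X_{n+2})$ given $X_1,\dots,X_{n+1}$ is $w\,h(X_{n+1})$, where
$$
w=\frac{V_{n+2,k}}{V_{n+1,k}}\le\frac1{m+1}\quad\text{or}\quad
w=(1-\sigma)\frac{V_{n+2,k+1}}{V_{n+1,k+1}}\le\frac{1-\sigma}{m+1-\sigma},
$$
according as $X_{n+1}$ is old or new. Write $\mathrm E_n$ for posterior expectation. Since $\mathrm E_n(\tilde ph)^2=\mathrm E_n[h(X_{n+1})h(X_{n+2})]$, we get
$$
\mathrm E_n\big\{\tilde pg-RP^*g-(1-R)\tilde P_ng\big\}^2\le C/n, \tag{A1}
$$
with $C$ depending only on $\sigma$.

If $\kappa_{n+1}=\kappa_n$, then $\mathrm E_n(1-R)^2=(1-\alpha_n)(1-\alpha_{n+1})$. If $\kappa_{n+1}=\kappa_n+1$, then $\mathrm E_nR^2=\alpha_n(\alpha_{n+1}+w)$, with the second value of $w$. In both cases the variance of $\mu_n$ is at most $|\alpha_{n+1}-\alpha_n|+C/n$. This proves the first assertion.

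Almost surely, the observations that are not atoms of $P_0$ are distinct. The number of distinct observed atoms is $o(n)$, by the strong law applied to the atoms outside a large finite set. Hence $(\kappa_n)$ is a $\lambda$-path and $n^{-1}\sum_j\delta_{X_j^*}\to\lambda P_c$ weakly. It follows that $\tilde P_n\to\bar P_0$.

Let $\Psi(r)=rP^*+(1-r)\bar P_0$. Metrize $\mathbf P_{\mathbb X}$ by $d(p,p')=\sum_i2^{-i}|pg_i-p'g_i|$, for a convergence-determining sequence of continuous $g_i:\mathbb X\to[0,1]$. By (A1), $\mathrm E_n\,d(\tilde p,\Psi(R))\to0$. So $Q_n$ and $\mu_n\circ\Psi^{-1}$ have the same limits along every subsequence. When $P_0=P^*$, the map $\Psi$ is constant and consistency follows.

When $P_0\ne P^*$, we have $\bar P_0\ne P^*$, so $\Psi$ is continuous and injective on $[0,1]$. Therefore $Q_n$ converges if and only if $\mu_n$ does. Convergence of $\mu_n$ implies convergence of its mean $\alpha_n$, and the first assertion completes the proof. □

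**A.2 Proof of Proposition 2.** Write $k=\kappa_n$ and $z=z_n$.

*The case $\sigma=-s<0$.* Positivity of $L_n(z)$ means $z\ge sk$. By (2) and (5), $\mu_n^z$ is the Beta$(z-sk,m)$ law, read as $\delta_0$ if $z=sk$. Its mean is $(z-sk)/(z+n)$ and its variance is at most $1/n$. So we take $\varphi(y)=(y-s\lambda)/(y+1)$. Furthermore,
$$
L_n(z)=\prod_{i=1}^{k-1}\frac{z-si}{n}\Big/\prod_{i=1}^{n-1}\frac{z+i}{n}.
$$
With $z=sx$, the numerator is $(s/n)^{k-1}(x-1)!/(x-k)!$. For every finite $y\ge s\lambda$, including the endpoint, Stirling's formula gives the limit
$$
\ell(y)=\int_0^\lambda\log(y-su)\,\mathrm du-\int_0^1\log(y+u)\,\mathrm du.
$$
If $z/n\to\infty$, then $L_n(z)=(z/n)^{k-n}e^{o(n)}$. This gives the stated values of $\ell(\infty)$, because $k=n$ when $\lambda=1$. Continuity at infinity follows from $\ell(y)=(\lambda-1)\log y+o(1)$.

With $r=\varphi(y)$, differentiation gives
$$
\ell'(y)=\frac{1+s}{s}\log\frac{r+s\lambda}{1+s\lambda}-\frac1s\log r=G_\lambda(r). \tag{A2}
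$$
The last equality holds because both sides vanish at $r=1$ and have derivative $(r-\lambda)\omega(r)$.

*The case $\sigma\ge0$.* Put $\psi(r)=\int_r^1u^{-1/(1-\sigma)}\mathrm du$, so that $\psi(r)\ge-\log r\ge1-r$. We first show that
$$
V^z_{n,k}=\frac{z^{(1-\sigma)k}}{\Gamma(m)}J_m(z),\qquad
J_m(z)=\int_0^1(1-r)^{m-1}e^{-z\psi(r)}H(z,r)\,\mathrm dr, \tag{A3}
$$
where $C^{-1}\le H(z,r)\le Cr^{-A}\le Ce^{A\psi(r)}$, with $A$ and $C$ depending only on $\sigma$.

For $\sigma=0$ this is the beta integral, with $H=1/r$. For $\sigma>0$, let $b=\sigma/(1-\sigma)$. The density $f$ is positive and continuous, and satisfies (Zolotarev, 1986, Chapter 2)
$$
f(t)\sim C_1t^{-1-b/2}e^{-(1-\sigma)(\sigma/t)^b}\quad(t\downarrow0),\qquad f(t)\sim C_2t^{-1-\sigma}\quad(t\to\infty).
$$
Since $(1-\sigma)(\sigma/t)^b=z/b$, we have $f(t)\asymp f_0(t)e^{-z/b}$ on $(0,\infty)$. Here $f_0(t)=t^{-1-b/2}$ for $t\le1$ and $f_0(t)=t^{-1-\sigma}$ for $t\ge1$. We also have $\psi(r)=(r^{-b}-1)/b$, and $1\le f_0(tr)/f_0(t)\le r^{-A}$ with $A=1+\max(\sigma,b/2)$. So (3) gives (A3).

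By (5), $\mu^z_{n,k}$ has density proportional to the integrand in (A3). We draw two consequences.

First, with $v=z^{1-\sigma}\Gamma(m)/\Gamma(m+1-\sigma)$, we have $\alpha^z_{n,k}=v\int(1-r)^{1-\sigma}\mu^z_{n,k}(\mathrm dr)$. The integral lies between $1-\alpha^z_{n,k}$ and $1$. Thus, uniformly in $n$, $k$ and $z$,
$$
\frac v{1+v}\le\alpha^z_{n,k}\le\min(v,1),\qquad v\asymp(z/n)^{1-\sigma}. \tag{A4}
$$

Second, put $p_n=(1-\sigma)(\kappa_n-1)$. Dividing (A3) by $V^z_{1,1}=1$ gives
$$
L_n(z)=\Big(\frac zn\Big)^{p_n}\,\frac{\Gamma(1-\sigma)\,n^{m-1+\sigma}}{\Gamma(m)}\int(1-r)^{m-1+\sigma}\mu^z_{1,1}(\mathrm dr).
$$
The middle factor is $e^{O(n)}$. The integral lies between $2^{-n}\mu^z_{1,1}([0,\frac12])$ and $1$. The bounds on $H$ give $\mu^z_{1,1}([\frac12,1])\le Ce^{z\psi(1/4)}\mu^z_{1,1}([\frac14,\frac12])$, and hence $\mu^z_{1,1}([0,\frac12])\ge e^{-C(1+z)}$ after enlarging $C$. Therefore, for a new constant $C$,
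$$
e^{-Cn}(z/n)^{p_n}\,\mathbb 1\{z\le n\}\le L_n(z)\le e^{Cn}(z/n)^{p_n}. \tag{A5}
$$

Now let $z/n\to y\in(0,\infty)$, and put $\xi=1-\sigma\lambda=\lim m/n$. The function $\chi_y(r)=\xi\log(1-r)-y\psi(r)$ is strictly concave and tends to $-\infty$ at both ends of $(0,1)$. Its maximizer $r=\varphi(y)$ solves
$$
y=\xi\,r^{1/(1-\sigma)}/(1-r),
$$
which defines an increasing homeomorphism $\varphi:[0,\infty]\to[0,1]$.

For each $\epsilon>0$ and large $n$, the integrand in (A3) lies between $C^{-1}e^{n(1+\epsilon)\chi_y}$ and $Ce^{n(1-\epsilon)\chi_y}$ on all of $(0,1)$. Laplace's method and Stirling's formula give (b), with
$$
\ell(y)=(1-\sigma)\lambda\log y+\xi-\xi\log\xi+\chi_y(\varphi(y)).
$$
With $r=\varphi(y)$, differentiation gives
$$
\ell'(y)=\frac{(1-\sigma)\lambda}{\xi}\,(1-r)\,r^{-1/(1-\sigma)}-\psi(r)=G_\lambda(r). \tag{A6}
$$
Again the last two expressions vanish at $1$ and have derivative $(r-\lambda)\omega(r)$.

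It remains to treat $y=0$ and $y=\infty$. In both cases, convergence of $\mu^z_n$ follows from (A4). For $y=0$, (A5) gives $n^{-1}\log L_n(z)\to-\infty=\ell(0+)$.

For $y=\infty$, choose $\delta>0$ such that $\psi(r)\le(1+\epsilon)(1-r)$ on $[1-\delta,1]$. Then
$$
C^{-1}\int_0^\delta u^{m-1}e^{-(1+\epsilon)zu}\,\mathrm du\le J_m(z)\le C\,\Gamma(m)(z-A)^{-m}.
$$
Since $z/m\to\infty$, the integral on the left is asymptotic to $\Gamma(m)\{(1+\epsilon)z\}^{-m}$. As $\epsilon$ is arbitrary, $L_n(z)=(z/n)^{k-n}e^{o(n)}$, which gives the stated values of $\ell(\infty)$. Finally, $y(1-\varphi(y))$ and $y\psi(\varphi(y))$ both tend to $\xi$ as $y\to\infty$. So $\ell(y)=(\lambda-1)\log y+o(1)$, and $\ell$ is continuous at infinity. □

**A.3 An auxiliary result.** For $\sigma\ge0$, the next lemma compares the location of $\gamma_n$ with the moment ratios of $\gamma$.

**Lemma 1.** *Let $\sigma\ge0$, and fix a $\lambda$-path with $\lambda>0$. There is a constant $K$ with the following property. Let $u_n=\delta n^a$, where either $0\le a<1$ and $\delta>0$, or $a=1$ and $0<\delta\le1/K$.*

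(a) *If $\rho_j\le u_j$ for large $j$, then $\gamma_n(Z>Ku_n)\le e^{-n}$ for large $n$.*

(b) *If $\gamma_n(Z\le u_n)\ge1/2$ for large $n$, then $\rho_j\le Ku_j$ for large $j$.*

*Proof.* The sequence $p_n$ is nondecreasing, $p_n\le n$, and $p_n/n\to(1-\sigma)\lambda>0$. In all cases $Ku_n\le n$ for large $n$.

(a) Put $p=p_n$. Log-convexity of $p\mapsto M_p=\mathrm E[Z^p]$ gives $(M_{2p}/M_p)^{1/p}\le\rho_{2n}\le2u_n$. By Markov's inequality, the law $z^p\gamma(\mathrm dz)/M_p$ gives mass at most $(2/K)^p$ to $(Ku_n,\infty)$. By (A5),
$$
\gamma_n(Z>Ku_n)\le e^{2Cn}\frac{(2/K)^p}{1-(2/K)^p}.
$$
This is eventually at most $e^{-n}$ if $K$ is large enough.

(b) Let $F_p(u)=\int_{(0,u]}z^p\gamma(\mathrm dz)$. The hypothesis and (A5) give $F_{p_n}(n)\le2e^{2Cn}F_{p_n}(u_n)$. Choose $B>1$ with $2e^{2Cn}B^{-p_n/2}\le e^{-n}$ for large $n$, and require $K\ge2B$. For large $n$ and all $0\le j\le p_n/2$,
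$$
F_j(n)-F_j(Bu_n)\le(Bu_n)^{j-p_n}F_{p_n}(n)\le2e^{2Cn}B^{j-p_n}F_j(u_n)\le e^{-n}F_j(u_n).
$$
Since $Bu_n\le n/2$, this also gives $F_j(n)\le(1+e^{-n})F_j(n/2)$.

Given a large $j$, let $n$ be the least integer with $p_n\ge2j$, and apply these inequalities at $n,2n,4n,\dots$. They show that $M_j<\infty$ and that
$$
M_{j+1}\le M_j\Big(Bu_n+\sum_{i\ge0}2^in\,e^{-2^in}\Big)\le2Bu_nM_j.
$$
Here $u_n\le(n/j)u_j$ and $n/j\to2/\{(1-\sigma)\lambda\}$. So any $K\ge5B/\{(1-\sigma)\lambda\}$ gives (b). □

## References

De Blasi, P., Favaro, S., Lijoi, A., Mena, R.H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* **37**, 212–229.

De Blasi, P., Lijoi, A. and Prünster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statist. Sinica* **23**, 1299–1321.

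Franssen, S.E.M.P. and van der Vaart, A.W. (2022). Bernstein–von Mises theorem for the Pitman–Yor process of nonnegative type. *Electron. J. Stat.* **16**, 5779–5811.

Freedman, D. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11**, 1109–1118.

Gnedin, A. (2010). A species sampling model with finitely many types. *Electron. Commun. Probab.* **15**, 79–88.

Gnedin, A. and Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. POMI* **325**, 83–102.

James, L.F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. In *Pushing the Limits of Contemporary Statistics*, 187–199. IMS.

James, L.F. (2023). Posterior distributions of Gibbs-type priors. arXiv:2308.14254.

Jang, G.H., Lee, J. and Lee, S. (2010). Posterior consistency of species sampling priors. *Statist. Sinica* **20**, 581–593.

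Linero, A.R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, IMS Lecture Notes Monogr. Ser. **30**, 245–267.

Pitman, J. (2003). Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*, IMS Lecture Notes Monogr. Ser. **40**, 1–34.

Zolotarev, V.M. (1986). *One-dimensional Stable Distributions.* American Mathematical Society, Providence.
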